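# A Cover–Hart Theorem for Finite and Infinite Ensembles of Decision Stumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel machine built on decision stumps can fit noisy training labels exactly. We determine how much this costs, and how much is recovered by passing from a finite ensemble to an infinite one. We study least-squares training with the middle-stump kernel of Lin and Li (2008), and with their stump kernel on rank-normalized features. With $D$ features, the risks of the two interpolating ensembles converge to
$$2-\frac{D-1}{D(D+1)}\qquad\text{and}\qquad 2-\frac{3D-1}{3D(D+1)}$$
times the risk of the best additive model. The factors do not depend on the distribution: the features may be dependent, the noise heteroscedastic, and the target neither smooth nor additive. We obtain the corresponding formula for every fixed amount of regularization. In classification with a one-feature target and mislabeling rate $\eta$, the limiting error on clean labels is $O(\eta^{\lceil D/2\rceil})$, and this order is exact for odd $D$. The proofs reduce the learning problem to a linear equation on a free group, which we solve in closed form.

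**Keywords:** ensemble learning, stump kernel, interpolation, tempered overfitting, additive model

## 1. Introduction

Lin and Li (2008) showed how to place infinitely many decision stumps in the kernel of a support vector machine (SVM). They proved that this kernel separates any training set in which some feature has no ties, and remarked that the resulting classifier tends to overfit. They also identified what an infinite ensemble does differently. Between two consecutive training values of a feature, a finite ensemble uses one *middle stump*, whereas the infinite ensemble averages all the stumps. Neither observation was quantified. How much does a stump ensemble overfit, and what is the averaging worth?

For the nearest neighbor rule, the first question has a classical answer: the limiting squared-error risk is twice the optimal risk (Cover and Hart, 1967; Cover, 1968). Such an answer looks unlikely for a stump ensemble, because the fit is not local in the input space. A label that is fitted along one feature disturbs examples that are far away in all other features. Those examples must be refitted, and they disturb others in turn.

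In this paper, we show that this cascade can be summed exactly. For the squared loss, with equal prior weight on each gap between training values, the limiting risk is a universal multiple of the best additive risk (Theorem 8). As far as we know, this is the first rigorous closed form for the limiting risk of a kernel interpolant in a fixed dimension $D\ge2$. It shows that averaging the stumps lowers the multiple by exactly $2/(3D(D+1))$.

We also find that classification behaves quite differently. In squared error, the ensembles are nearly as noisy as the nearest neighbor rule. But no single label has weight above $1/D$ in a prediction. For a one-feature target, about $D/2$ mislabeled examples must therefore coincide to change its sign (Theorem 9).

Section 2 defines the ensembles and reviews earlier work. Section 3 turns training into a problem on a graph, and Section 4 solves that problem on the limiting graph. Section 5 derives the risk, Section 6 treats classification, and Section 7 concludes.

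## 2. Stump Ensembles and Interpolation

We first describe the two ensembles and the class of distributions. We then compare our question with what is known about interpolation.

### 2.1 Middle Stumps and Averaged Stumps

Let $\{(x_i,y_i)\}_{i=1}^N$ be independent copies of $(X,Y)\in\mathbb R^D\times\mathbb R$. The sorted training values of feature $d$ delimit $N-1$ *gaps*. Let $h_{d,a}(x)$ be $-1$ when $(x)_d$ is left of the $a$-th gap and $+1$ when it is right of it, endpoints included. When $(x)_d$ has relative position $\theta\in(0,1)$ inside the gap, let $h_{d,a}(x)=2\phi(\theta)-1$. There are two choices:
$$\phi(\theta)=\mathbf 1\{\theta>\tfrac12\}\quad\text{(middle stump)},\qquad \phi(\theta)=\theta\quad\text{(averaged stump)}.$$
The averaged stump is the mean of all stumps whose thresholds lie in the gap.

**Definition 1** *For $\lambda>0$, the stump ensemble is the function $\hat f=b+\frac12\sum_{d,a}w_{d,a}h_{d,a}$ that minimizes*
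$$\lambda\sum_{d,a}w_{d,a}^2+\sum_{i=1}^N\big(y_i-\hat f(x_i)\big)^2 .$$
*For $\lambda=0$, it minimizes $\sum w_{d,a}^2$ subject to $\hat f(x_i)=y_i$ for all $i$. We call it finite when it uses middle stumps and infinite when it uses averaged stumps.*

This is the least-squares SVM (Suykens and Vandewalle, 1999), with $\lambda$ inversely proportional to the soft-margin parameter. The finite ensemble has the kernel $\mathcal K_{\mathcal M}$ of Lin and Li (2008, Section 7). By their Theorem 8, the infinite ensemble has the stump kernel $-\|x-x'\|_1$, applied after each feature is replaced by its linearly interpolated rank. The two Gram matrices agree up to an additive constant, so the ensembles differ only by the averaging.

### 2.2 Additive Models

Write $\|\cdot\|_p$ for the $L^p$ norm under the distribution of $(X,Y)$, and $\mathcal R(f)=\|Y-f(X)\|_2^2$. Stump ensembles are additive, so the natural benchmark is
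$$\mathcal R^*=\inf\Big\{\mathcal R(f): f(X)=\sum_d f_d(X_d),\ \|f_d\|_2<\infty\Big\}.$$
It equals the Bayes risk when $\mathbb E[Y\mid X]$ is additive.

**Definition 2** *The distribution is regular if $X$ has a density and the following hold for some $p>2$ and $M<\infty$.*

1. $\|Y\|_p<\infty$.
2. *If $\sum_d f_d(X_d)=0$ almost surely with $\|f_d\|_2<\infty$, then every $f_d(X_d)$ is almost surely constant.*
3. *$\|\mathbb E[\psi(X_d)\mid X_{d'}]\|_p\le M\|\psi(X_d)\|_2$ for all $d\ne d'$ and all $\psi$.*

Conditions 2 and 3 hold for independent features, and for densities on a box that are bounded above and away from zero. They hold for nondegenerate Gaussians by hypercontractivity (Nelson, 1973). They also hold for finite mixtures of such Gaussians, because the dual form of Condition 3, $\mathbb E|\psi(X_d)\chi(X_{d'})|\le M\|\psi\|_2\|\chi\|_{p/(p-1)}$, passes to finite mixtures with a larger $M$. This covers all the artificial distributions used by Lin and Li (2008).

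We assume regularity throughout, and decrease $p$ when convenient. Let $U_d$ be the distribution function of $X_d$ evaluated at $X_d$, so that $U_d$ is uniform on $[0,1]$. The next lemma follows the compactness argument of Breiman and Friedman (1985).

**Lemma 3** *There is $c_0\in(0,1]$ such that $\|\sum_df_d\|_2^2\ge c_0\sum_d\operatorname{Var}f_d$ for all square integrable $f_d(X_d)$. The risk $\mathcal R^*$ is attained by some $f^*=\sum_df_d^*$ with $\|f_d^*\|_p<\infty$, and $r=Y-f^*(X)$ satisfies $\mathbb E[r\mid X_d]=0$ for every $d$.*

**Proof** For $d\neq d'$, the map $\psi\mapsto\mathbb E[\psi(U_d)\mid U_{d'}]$ has an integrable kernel, the density of $(U_d,U_{d'})$. Approximating the kernel by step functions shows that the map is compact from $L^\infty$ to $L^1$. It is an $L^1$ contraction, so truncation shows that it is compact from $L^2$ to $L^1$. By Condition 3 and Hölder's inequality, it is compact from $L^2$ to $L^2$.

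On centered tuples $(f_d)$, the form $\|\sum f_d\|_2^2$ is thus given by the identity plus a compact operator. It has no null vector by Condition 2, which gives $c_0$. Hence the additive functions form a closed subspace, and $f^*$ is the projection of $Y$ onto it. Orthogonality gives $\mathbb E[r\mid X_d]=0$. Therefore $f_d^*=\mathbb E[Y\mid X_d]-\sum_{d'\ne d}\mathbb E[f^*_{d'}\mid X_d]$, which is in $L^p$. ■

### 2.3 Connection to Known Results on Interpolation

In fixed dimension, interpolation with Laplace and Sobolev kernels is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). These results are lower bounds with unspecified constants. Barzilai and Shamir (2024) gave upper bounds. Mallinar et al. (2022) predicted a limiting risk of $\alpha$ times the noise level when the kernel eigenvalues decay as $j^{-\alpha}$. Their calculation is heuristic, since it treats the eigenfunctions as independent Gaussian variables.

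Explicit constants are known for local rules. Besides the nearest neighbor rule, there is the simplicial interpolation of Belkin et al. (2018), whose factor in one dimension is $5/3$. Our two interpolating ensembles reduce to these rules when $D=1$. The new case is $D\ge2$.

Our proofs use several established ideas. Random permutations behave asymptotically like generators of a free group (Nica, 1993). Sparse random graphs can be studied through their local limits (Aldous and Steele, 2004), and Green functions on trees factor along paths (Woess, 2000). A well-conditioned local matrix has a nearly local inverse (Demko et al., 1984). Here the permutations are dependent, and proving good conditioning is the main technical step.

## 3. Graph-Based Framework for Stump Ensembles

In this section, we show that a prediction depends essentially on a bounded neighborhood in a certain graph, and we identify that neighborhood. "With high probability" means with probability tending to one as $N\to\infty$. Constants $C$ do not depend on $N$.

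### 3.1 The Rank Graph

The *rank graph* has the training examples as vertices. A *$d$-edge* joins each example to its successor in feature $d$. The $d$-edges form a path, whose Laplacian we denote by $L_d$.

An ensemble is described by $u=(u_1,\dots,u_D)\in(\mathbb R^N)^D$, where $u_d$ lists the values of its $d$-th additive component on the examples. Inside a gap, that component equals
$$(1-\phi(\theta))\,u_d(\text{left end})+\phi(\theta)\,u_d(\text{right end}),$$
and it is constant beyond the extreme values. Write $\hat u$ for the sum of the components. The weights $w_{d,a}$ are the increments of $u_d$ along its path.

We use the normalized norms $|u|_s^s=\frac1N\sum_{d,i}|u_d(i)|^s$ and the associated inner product, and likewise for single vectors. Put
$$Su=\sum_du_d,\qquad Lu=(L_du_d)_d,\qquad \mathcal E(u)=\langle u,Lu\rangle .$$
Definition 1 minimizes $\lambda\mathcal E(u)+|Su-y|_2^2$, or $\mathcal E(u)$ subject to $Su=y$. In both cases, optimality means that for some vector $\alpha$,
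$$L_du_d=\alpha\quad\text{for every }d,\qquad Su+\lambda\alpha=y. \tag{1}$$
Let $\mathcal N$ consist of the tuples of constant vectors with sum zero. The solution is unique up to $\mathcal N$, which does not affect $\hat u$. We choose $u\perp\mathcal N$.

### 3.2 Stability

The smallest positive eigenvalue of $L_d$ is of order $N^{-2}$. Nevertheless, vectors that vary slowly along different features cannot cancel each other.

**Theorem 4** *There is a constant $C$ such that, with high probability,*
$$|u|_2^2\le C\big(\mathcal E(u)+|Su|_2^2\big)\qquad\text{for all }u\perp\mathcal N .$$

The proof is in Appendix A. To apply the theorem, let $\Pi=I-S^TS/D$ be the projection onto the kernel of $S$. Equation (1) implies $Au=By$, where
$$(A,B)=\begin{cases}(\lambda L+S^TS,\ \ S^T),&\lambda>0,\\ (\Pi L\Pi+S^TS,\ \ S^T-\Pi LS^T/D),&\lambda=0.\end{cases}$$
Let $\tau=1/(4\lambda+4+D)$, so that $0\preceq\tau A\preceq I$, and define
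$$T_k=\tau(I-\tau A)^kB .$$
The operator $T_k$ only connects vertices at graph distance at most $k+1$.

**Lemma 5** *For $p>2$ close enough to $2$, there are $C$ and $q<1$ such that, with high probability, for all $y$,*
$$u=\sum_{k\ge0}T_ky,\qquad |T_ky|_s\le Cq^k|y|_s\quad(s=2,p).$$
*Moreover, $\|\hat v\|_2\le\Gamma_N|v|_p$ for all tuples $v$, where $\Gamma_N$ is bounded in probability.*

**Proof** The matrix $A$ is symmetric and vanishes on $\mathcal N$, and $By\perp\mathcal N$. By Theorem 4, $A$ is bounded below by a positive constant on $\mathcal N^\perp$. For $\lambda=0$, this uses $\mathcal E(v)\le2\mathcal E(\Pi v)+8|Sv|_2^2$. The series and the bound for $s=2$ follow.

The graph has bounded degree, so $|T_ky|_\infty\le C^{k+1}|y|_\infty$. The Riesz–Thorin theorem then gives geometric decay for $p$ close to $2$.

Let $\Delta_{d,0},\dots,\Delta_{d,N}$ be the spacings of the training values of $U_d$. They are the probabilities that a test point falls in each gap or outer interval. By Hölder's inequality, the $d$-th component of $\hat v$ has squared norm at most
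$$2\Big(\frac1N\sum_a(N\Delta_{d,a})^{p/(p-2)}\Big)^{(p-2)/p}|v_d|_p^2 .$$
Uniform spacings satisfy $\mathbb E(N\Delta_{d,a})^n\le n!$, which proves the last claim. ■

### 3.3 The Neighborhood of a Test Point

Let $\mathbb T$ be the Cayley graph of the free group on $D$ generators, with root $o$. It is a tree in which each vertex lies on exactly one two-sided infinite *$d$-line* for every $d$.

Given a distribution $P'$ of a pair $(X,\zeta)$, its *tree model* is defined as follows. The root receives a pair drawn from $P'$. Each child across a $d$-edge independently receives a pair from $P'$, conditioned to have the same $X_d$ as its parent. Every vertex then has marginal distribution $P'$. We call $\zeta_j$ the *mark* of vertex $j$. Independently, $\theta=(\theta_1,\dots,\theta_D)$ is uniform on $[0,1]^D$.

In the sample, insert an independent test point into the rank graph, and let $\theta_d$ be its relative position in its gap of feature $d$.

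**Lemma 6** *Let $\zeta$ be a function of $(X,Y)$ with finitely many values, and fix $\ell\ge1$ and $\varepsilon>0$. There is a distribution $P'$ within total variation $\varepsilon$ of that of $(X,\zeta)$, with the same possible marks, for which the following holds. The sample and the tree model can be coupled so that, except with probability $C_\ell\varepsilon+o(1)$, the balls of radius $\ell$ about the test point and about $o$ agree, together with their marks and $\theta$. The constant $C_\ell$ depends only on $\ell$ and $D$.*

**Proof** Choose $P'$ so that, for each value of $\zeta$, the density of $X$ is constant on the cells of a common finite grid. Couple $N+1$ draws from the two distributions so that each pair differs with probability at most $\varepsilon$.

Both rank graphs have degree at most $2D$. By exchangeability, the test point is within distance $\ell+1$ of a differing point, in either graph, with probability at most $C_\ell\varepsilon$. Otherwise the two balls coincide, because every step in either ball leads to the nearest unchanged point. It thus suffices to sample from $P'$.

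Call the cell and mark of a point its *type*. Call the cells that share their interval in feature $d$ a *$d$-slab*. Given all types, the orders of the points within the slabs are independent uniform permutations. They are also independent of the sorted feature values.

Explore the ball one edge at a time. There are boundedly many steps, while each slab of positive probability holds a number of points proportional to $N$. With high probability, no step leaves its slab or meets a visited point. By the law of large numbers, each new type has, up to $o(1)$, the distribution given by $P'$ on that slab. This is the law of the types in the tree model.

Finally, a uniform order statistic has a uniform relative position between its two neighbors. Thus the $\theta_d$ are uniform, and independent of each other and of the exploration. ■

## 4. Response to a Single Label

We now solve (1) on $\mathbb T$ when $y=\delta_o$ is the indicator of the root. Norms and inner products on $\mathbb T$ are the ordinary $\ell^2$ ones. Let $g\in(0,1/D]$ be the unique solution of
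$$Dg+\frac{4\lambda g^2}{1+g}=1. \tag{2}$$
In particular, $g=1/D$ when $\lambda=0$.

**Theorem 7** *On $\mathbb T$, the series $G=\sum_kT_k\delta_o$ converges in $\ell^2$. For every $d$, we have $|G_d|\le G_d(o)=g$, the function $G_d$ is nonnegative on the $d$-line through $o$, and*
$$\|G_d\|^2=\frac{g(1+g^2)}{2-(D-1)g},\qquad \langle G_d,L_dG_d\rangle=\frac{4g^3}{2-(D-1)g}.$$

**Proof** By Lemma 6, rank graphs that satisfy Lemma 5 contain arbitrarily large balls of $\mathbb T$. Since $T_k$ is local, $\|T_k\delta_o\|\le Cq^k$. Hence the series converges and solves $AG=B\delta_o$.

The operator $A$ is injective on $\ell^2$. Indeed, $\langle v,Av\rangle=0$ forces $Sv=0$, and then forces $v_d$ to be constant on every $d$-line. It therefore suffices to construct a square summable solution of (1) with the stated properties. If $D=1$ and $\lambda=0$, it is $\delta_o$. Otherwise $g<1$, and we put $\rho=(1-g)/(1+g)$.

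The *base* of a line is its vertex closest to $o$. We assign a *peak* $z$ to each $d$-line, and let $G_d=z\rho^n$ at distance $n$ from its base. The $D$ lines through $o$ have peak $g$. Any other vertex $j$ is a non-base vertex of exactly one line, which gives it some value $t$. The other $D-1$ lines through $j$ receive the peak $-tg/(1-g)$.

At $o$, every $L_dG_d$ equals $2(1-\rho)g=4g^2/(1+g)$, so (1) reduces to (2). At $j\ne o$, the two kinds of lines give the same value of $\alpha$:
$$t\,(2-\rho-\rho^{-1})=-\frac{4g^2t}{1-g^2}=2(1-\rho)\cdot\frac{-tg}{1-g}.$$
Furthermore,
$$(SG+\lambda\alpha)(j)=\frac t{1-g}\Big(1-Dg-\frac{4\lambda g^2}{1+g}\Big)=0 .$$
Thus (1) holds. In absolute value, a new peak is at most $g/(1+g)$ times the preceding one, so $|G_d|\le g$.

On a line with peak $z$, the squared values sum to $z^2(1+g^2)/(2g)$ and the squared increments sum to $2gz^2$. The squared peaks of the lines that branch off it sum to
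$$(D-1)\cdot\frac{g^2}{(1-g)^2}\cdot\frac{2\rho^2}{1-\rho^2}\,z^2=\frac{(D-1)g}2\,z^2 .$$
This ratio is less than $1/2$, so all squared peaks sum to $2Dg^2/(2-(D-1)g)$. By symmetry, each feature carries a fraction $1/D$ of the total. Both formulas follow. ■

The same calculation with absolute values gives the ratio $D-1$. Hence $G$ is not absolutely summable when $D\ge2$. Arguments for local averaging rules, which bound the sum of absolute weights, cannot replace Theorem 4.

We next convert $G$ into prediction weights. Regard $o$ as the test point. Delete it and, for each $d$, join its two $d$-neighbors by a $d$-edge. This splits the tree into $D$ copies of $\mathbb T$. For $j$ in the $d$-th copy, let $G^j$ be the translate of $G$ centered at $j$ in that copy, and set
$$c_j(\theta)=(1-\phi(\theta_d))\,G_d^j(\text{left neighbor})+\phi(\theta_d)\,G_d^j(\text{right neighbor}).$$
By translation invariance, the $d$-th copy contributes $\|G_d\|^2-\phi(\theta_d)(1-\phi(\theta_d))\langle G_d,L_dG_d\rangle$ to $\sum_jc_j^2$. Therefore
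$$|c_j|\le g,\qquad \sum_jc_j^2=\frac g{2-(D-1)g}\sum_{d=1}^D\Big(1+g^2\big(2\phi(\theta_d)-1\big)^2\Big). \tag{3}$$

Let $\hat f[y]$ be the ensemble trained on labels $y$, and let $\hat f_\ell[y]$ be the function described by $\sum_{k<\ell}T_ky$. When the ball of radius $\ell+2$ about the test point agrees with that of $\mathbb T$, locality gives
$$\hat f_\ell[y](X)=\sum_jc_j^{(\ell)}(\theta)\,y_j . \tag{4}$$
Here $c^{(\ell)}$ is defined like $c$, from the truncated series. It has finite support and tends to $c$ in $\ell^2$, uniformly in $\theta$.

## 5. Limiting Risk

We can now prove the main result and compare the two ensembles.

### 5.1 The Universal Factor

**Theorem 8** *Fix $D\ge1$ and $\lambda\ge0$, and let $g$ solve (2). Put $\beta=1$ for the finite ensemble and $\beta=1/3$ for the infinite ensemble. For every regular distribution,*
$$\mathcal R(\hat f)\longrightarrow(1+V)\,\mathcal R^*\quad\text{in probability},\qquad V=\frac{Dg\,(1+\beta g^2)}{2-(D-1)g}.$$
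*In particular, $V=(D^2+\beta)/(D^2+D)$ when $\lambda=0$.*

**Proof** Since $\hat f$ is additive, $\mathcal R(\hat f)=\mathcal R^*+\|\hat f-f^*\|_2^2$. By linearity, $\hat f=\hat f[f^*]+\hat f[r]$. For any fixed labeling function $\chi(X,Y)\in L^p$, Lemma 5 and the law of large numbers give, with high probability,
$$\|\hat f[\chi]\|_2\le C\Gamma_N\|\chi\|_p,\qquad \|\hat f[\chi]-\hat f_\ell[\chi]\|_2\le C\Gamma_Nq^\ell\|\chi\|_p . \tag{5}$$
The constants do not depend on $\chi$ or $\ell$.

*The additive part is recovered.* Suppose first that $\psi=\sum_d\psi_d(U_d)$ with each $\psi_d$ Lipschitz. Let $v_d$ list the training values of $\psi_d$. Then
$$\mathcal E(v)\le\frac CN\sum_{d,a}\Delta_{d,a}^2=O_P(N^{-2}).$$
The optimal $u$ for the labels $Sv$ satisfies $\mathcal E(u-v)+|S(u-v)|_2^2\le(4+\lambda)\mathcal E(v)$. By Theorem 4, $u-v$ is within $O_P(1/N)$ of $\mathcal N$ in $|\cdot|_2$, and hence within $O_P(N^{-1/2})$ in every entry. Also $\hat v\to\psi$ uniformly, because the largest spacing tends to zero. Thus $\|\hat f[\psi]-\psi\|_2\to0$ in probability.

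Lipschitz functions are dense in $L^p$. By Lemma 3 and (5), the same conclusion holds for $f^*$.

*The residual contributes $V\mathcal R^*$.* Fix $\ell$ and a real function $\zeta(X,Y)$ with finitely many values. Put $F_N=\|\hat f_\ell[\zeta]\|_2^2$. The function $\hat f_\ell[\zeta]$ is bounded uniformly in $N$. Replacing one example changes each of its components on only boundedly many gaps, so it changes $F_N$ by at most a constant times the largest spacing of the two samples. The Efron–Stein inequality gives $\operatorname{Var}F_N=O((\log N)^2/N)$.

To compute $\mathbb EF_N$, apply Lemma 6 and (4), and expand the square in the tree model of $P'$. The diagonal terms give $V_\ell\,\mathbb E'\zeta^2$, where $V_\ell=\mathbb E\sum_jc_j^{(\ell)}(\theta)^2$.

For two distinct vertices, name them $i,j$ so that $j$ is not an ancestor of $i$. Condition on everything outside the subtree of $j$. The conditional mean of $\zeta_j$ is $\mathbb E'[\zeta\mid X_d]$ evaluated at its parent, for some $d$. By the Cauchy–Schwarz inequality,
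$$|\mathbb E'\zeta_i\zeta_j|\le\|\zeta\|_{L^2(P')}\max_d\big\|\mathbb E'[\zeta\mid X_d]\big\|_{L^2(P')}.$$
The right side is continuous in total variation, since
$$\big\|\mathbb E'[\zeta\mid X_d]\big\|_{L^2(P')}^2=\sup_{|\psi|\le\max|\zeta|}\mathbb E'\big[2\zeta\psi(X_d)-\psi(X_d)^2\big].$$
Letting $\varepsilon\to0$ in Lemma 6, we obtain
$$\limsup_N\big|\mathbb EF_N-V_\ell\|\zeta\|_2^2\big|\le C_\ell'\|\zeta\|_2\max_d\|\mathbb E[\zeta\mid X_d]\|_2 ,$$
where $C'_\ell$ does not depend on $\zeta$.

Now let $\zeta\to r$ in $L^p$. The right side vanishes by Lemma 3, and $\|\zeta\|_2^2\to\mathcal R^*$. Then let $\ell\to\infty$. We have $V_\ell\to V$ by (3), because $\mathbb E(2\phi(\theta_d)-1)^2=\beta$. The errors in both approximations are controlled by (5). Hence $\|\hat f[r]\|_2^2\to V\mathcal R^*$ in probability. ■

The proof uses only $\mathbb E[r\mid X_d]=0$, and never $\mathbb E[r\mid X]=0$. The non-additive part of the target is therefore overfitted exactly as if it were noise. Some assumption on the joint distribution is necessary, however. If all features are copies of one another, the interpolants are those of $D=1$.

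### 5.2 Comparison of Finite and Infinite Ensembles

| $D$ | 1 | 2 | 3 | 5 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| finite | 2 | 11/6 | 11/6 | 1.867 | 1.918 | 1.955 | 2 |
| infinite | 5/3 | 31/18 | 16/9 | 1.844 | 1.912 | 1.953 | 2 |

Table 1: The limit of $\mathcal R(\hat f)/\mathcal R^*$ when $\lambda=0$

Table 1 evaluates Theorem 8. The finite ensemble does best with two or three features, while the factor of the infinite ensemble increases with $D$.

After rescaling, both kernels converge to the stump kernel in the coordinates $U_d$, whose eigenvalues decay as $j^{-2}$. For that kernel, the heuristic of Mallinar et al. (2022) predicts the factor 2 in every dimension. Both rows approach this value as $D\to\infty$. For fixed $D$ they differ, so neither the limiting kernel nor the Gram matrix determines the risk.

The infinite ensemble has the smaller factor for every $D$ and $\lambda$, as Lin and Li (2008) would lead one to expect. Its advantage is
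$$\frac{2Dg^3}{3\,(2-(D-1)g)}\,\mathcal R^*\le\frac{2}{3D(D+1)}\,\mathcal R^*,$$
with equality at $\lambda=0$. For the 20 features of their artificial data, this is less than $0.16\%$ of $\mathcal R^*$. Their experimental comparison changes the prior on the gaps as well as the averaging. Theorem 8 suggests that the prior accounts for most of the difference they observed, although it does not cover their hinge loss or their finite samples.

## 6. Classification with Mislabeling Noise

Let the target $t(x)\in\{-1,+1\}$ depend on one feature only. It may be a decision stump, or the constant target studied for neural networks by Kornowski et al. (2023). Let $Y=t(X)(1-2\xi)$, where $\xi$ is an independent Bernoulli variable with mean $\eta\in(0,1/2)$. The *clean error* is
$$e_N=\mathbb P\big(t(X)\hat f(X)\le0\big),$$
with the probability taken over the training set and the test point. For the nearest neighbor rule, the clean error tends to $\eta$.

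**Theorem 9** *Let the distribution be regular and $\lambda=0$. There are positive constants $c_D,C_D,\eta_D$, depending only on $D$, such that both ensembles satisfy*
$$c_D\,\eta^{\lfloor D/2\rfloor+1}\le\liminf_Ne_N\le\limsup_Ne_N\le C_D\,\eta^{\lceil D/2\rceil}\qquad(\eta\le\eta_D).$$
*Moreover, for every $\eta\in(0,1/2)$,*
$$\limsup_N\left|e_N-\Phi\left(-\frac{1-2\eta}{2\sqrt{\eta(1-\eta)}}\right)\right|\le\frac C{D\sqrt\eta},$$
*where $\Phi$ is the standard normal distribution function and $C$ is an absolute constant.*

**Proof** Here $f^*=(1-2\eta)t$ and $r=-2t(X)(\xi-\eta)$. Apply Lemma 6 with the mark $\zeta=t(X)$, and use (4), (5), and the recovery of $f^*$. For large $N$, we can couple $\frac D2t(X)\hat f(X)$, with arbitrarily small error in probability, to
$$W=\frac D2-D\eta-\sum_ja_j(\xi_j-\eta),\qquad a_j=D\,c_j(\theta)\,\zeta_o\zeta_j .$$
The $\xi_j$ are independent Bernoulli variables, independent of the $a_j$. By (3),
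$$|a_j|\le1,\qquad \frac{D}{D+1}\le\frac1{D^2}\sum_ja_j^2\le1 .$$
All estimates below are uniform in the tree model.

*Upper bound.* Let $k=\lceil D/2\rceil$ and condition on the $a_j$. At most $n_0=16k^2D^2$ of them exceed $1/(4k)$ in absolute value. Except with probability $(n_0\eta)^k$, fewer than $k$ of these have $\xi_j=1$. Their contribution to the sum is then at most $k-1+n_0\eta$.

Bennett's inequality (Boucheron et al., 2013) implies that a sum of independent centered terms bounded by $b$, with variance at most $v$, exceeds $s$ with probability at most $(ev/(bs))^{s/b}$. The remaining terms therefore contribute more than $1/4$ with probability at most $(16ekD^2\eta)^k$. Since $k-1\le(D-1)/2$, outside these two events we have $W\ge1/8$ for small $\eta$.

*Lower bound.* Let $k=\lfloor D/2\rfloor+1\le D$. Given the root, let $\pi_d$ be the probability that its left $d$-neighbor has the same mark. There are two marks, so $\mathbb P(\pi_d\le s)\le2s$. Thus all $\pi_d$ exceed $1/(4D)$ with probability at least $1/2$.

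Consequently, with probability bounded below in terms of $D$, all $D$ left neighbors have the root's mark and all $\theta_d\le1/(8D)$. These neighbors then have $a_j\ge1-1/(8D)$ by Theorem 7. With probability $\eta^k$, the first $k$ of them are mislabeled, and they contribute at least $D/2+3/8-D\eta$. By Chebyshev's inequality, the other terms contribute at least $-1/8$ with probability at least $1-64D^2\eta$. In that case $W\le-1/4$.

*Normal approximation.* Given the $a_j$, the terms are bounded by one and their total variance is $D^2\eta(1-\eta)(1-O(1/D))$. The last claim follows from the Berry–Esseen theorem. ■

The two exponents agree for odd $D$. With five features, for instance, the clean error is of order $\eta^3$, although the excess squared risk is over $84\%$ of that of the nearest neighbor rule. As $D\to\infty$, the clean error at $\eta=0.01$ falls below $10^{-6}$. Wyner et al. (2017) argued that interpolating ensembles tolerate noise by averaging it out. Theorem 9 proves a quantitative form of this idea for stump ensembles.

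## 7. Conclusion

We determined the limiting risk of least-squares stump ensembles with equal prior weight on every gap. It is the best additive risk multiplied by an explicit factor that depends only on the number of features, the regularization, and whether the stumps are averaged. The factor is universal because the rank graph is locally the same tree for every regular distribution. The infinite ensemble improves on the finite one by $2\mathcal R^*/(3D(D+1))$ at interpolation. For one-feature targets and $D\ge3$, both ensembles are much less sensitive to rare mislabeling than the nearest neighbor rule.

Our results do not cover the hinge loss, for which the problem on the tree is nonlinear. Nor do they cover the stump kernel on unnormalized features, which puts random weights on the edges. The exact exponent in Theorem 9 for even $D$ also remains open.

## Appendix A. Proof of Theorem 4

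We treat small and large entries separately, in the spirit of Friedman et al. (1989). Fix a large integer $m$. For each feature, cut the sorted examples into consecutive *blocks* of between $m$ and $2m$ points.

**Lemma 10** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for every sufficiently large fixed $m$, the following holds with high probability. For all $d\ne d'$ and $1\le n\le\delta N/m$, any union of at most $n$ blocks of feature $d$ shares at most $\varepsilon^2nm$ points with any union of at most $n$ blocks of feature $d'$.*

**Proof** Work in the coordinates $U_d$, and let $\kappa=1/2-1/p$. By Condition 3 and Hölder's inequality, sets $I,J\subseteq[0,1]$ of length at most $s$ satisfy $\mathbb P(U_d\in I,U_{d'}\in J)\le Ms^{1+\kappa}$.

Put $x=nm/N\le\delta$ and $\nu=(1+\kappa/2)/(1+\kappa)<1$. Take $\delta\le1/2$ so small that $4x\le x^\nu$. Let $\mathcal I_n$ consist of the unions of at most $n$ intervals with endpoints in $\{0,1/N,\dots,1\}$. It has at most $(em/x)^{2n}$ members. Chernoff's bounds give two estimates.

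1. A fixed $I\in\mathcal I_n$ of length at least $x^\nu$ contains at most $2xN$ values of $U_d$ with probability at most $\exp(-nmx^{\nu-1}/8)$.
2. For fixed $I,J\in\mathcal I_n$ of length at most $2x^\nu$, the product $I\times J$ contains more than $\varepsilon^2nm$ points with probability at most $(4eMx^{\kappa/2}/\varepsilon^2)^{\varepsilon^2nm}$.

Let $c=\kappa\varepsilon^2/4$. For $\delta$ small enough, independently of $m$, both probabilities are at most $x^{cnm}$. For large $m$, we have $(em/x)^{4n}x^{cnm}\le x^{2n}$. Moreover, $\sum_{1\le n\le\delta N/m}(nm/N)^{2n}=O(m/N)$. By a union bound, with high probability none of these events occurs.

Now take at most $n$ blocks of one feature. The grid cells inside the intervals they span contain at most $2xN$ points, so they have total length less than $x^\nu$. Adding at most two cells per block covers the blocks by a member of $\mathcal I_n$ of length at most $2x^\nu$. The second estimate gives the claim. ■

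**Proof of Theorem 4** If $u\perp\mathcal N$, its components have a common mean, of absolute value at most $|Su|_2/D$. Subtracting it leaves $\mathcal E(u)$ unchanged and does not increase $|Su|_2$. We may thus assume that each $u_d$ has mean zero.

Let $v_d$ be the average of $u_d$ on each block of feature $d$. The Cauchy–Schwarz inequality within blocks gives $|u-v|_2^2\le4m^2\mathcal E(u)$. It therefore suffices to bound $|Sv|_2$ below by a positive constant, uniformly over centered, blockwise constant $v$ with $|v|_2=1$.

Fix a small $\varepsilon$ and take $\delta$ from Lemma 10. Set $H_j=\delta^{-1/2}\varepsilon^{-j-1}$ and $J=\lceil\varepsilon^{-2}\rceil$. For some $0\le j<J$, the entries of $v$ with absolute value in $(H_j,H_{j+1}]$ have total squared norm at most $\varepsilon^2$. Discard them. Let $a$ consist of the smaller entries and $b$ of the larger ones. Then
$$|a|_2^2+|b|_2^2\ge1-\varepsilon^2,\qquad |\langle a_d,b_{d'}\rangle|\le H_j|b_{d'}|_1\le\varepsilon . \tag{6}$$
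The empirical mean of each $a_d$ is at most $1/H_0\le\varepsilon$ in absolute value.

*Small entries.* Regard $a_d$ as a step function of $U_d$, bounded by $H_J$, with at most $N/m$ steps. Consider the events that $U_d$ and $U_{d'}$ each lie in a union of at most $N/m$ intervals, allowing $d=d'$. They cut out at most $(2em)^{4N/m}$ subsets of any $2N$ points. By Vapnik and Chervonenkis (1971), their empirical and true probabilities differ by more than $s$ with probability at most
$$4(2em)^{4N/m}e^{-Ns^2/8}.$$
Take $s=\varepsilon/(4H_J^2)$, and then take $m$ large enough that this bound tends to zero and Lemma 10 applies. Integrating over level sets shows that the empirical and true means of all $a_d$ and $a_da_{d'}$ differ by at most $\varepsilon$. Lemma 3 now gives
$$|Sa|_2^2\ge c_0|a|_2^2-C\varepsilon , \tag{7}$$
where $C$ depends only on $D$.

*Large entries.* Each $b_d$ is supported on at most $N/(mH_0^2)\le\delta N/m$ blocks. For $d\ne d'$, form the bipartite multigraph whose vertices are the supporting blocks of $b_d$ and $b_{d'}$, with an edge for each shared example. We bound its quadratic form by orienting the edges, as in Hayes (2006).

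By Lemma 10, every subgraph has a vertex of degree at most $2\varepsilon^2m$. Removing such vertices in turn orients the edges with out-degree at most $2\varepsilon^2m$. All in-degrees are at most $2m$. Writing $b(z)$ for the value on block $z$, the Cauchy–Schwarz inequality gives
$$N|\langle b_d,b_{d'}\rangle|\le\sum_{z\to z'}|b(z)b(z')|\le2\varepsilon m\sum_zb(z)^2\le2\varepsilon N .$$
Hence $|Sb|_2^2\ge|b|_2^2-C\varepsilon$.

Combining this with (6) and (7), we get $|S(a+b)|_2^2\ge c_0-C\varepsilon$, again with $C$ depending only on $D$. The discarded entries change $|Sv|_2$ by at most $\sqrt D\,\varepsilon$. Taking $\varepsilon$ small enough gives $|Sv|_2^2\ge c_0/2$. ■
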